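# THE CRITICAL THRESHOLD OF RECURSIVE CYCLE SPINNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To zero every detail coefficient of $N$ samples of white Gaussian noise, wavelet thresholding asymptotically needs the universal threshold $\sigma\sqrt{2\log N}$. Averaging over shifts does not lower this requirement. It is shown here that recursion does. For a fixed orthogonal FIR wavelet transform with $J$ stages, and hard thresholding at a constant level, the critical threshold of recursive cycle spinning is asymptotic to $\sigma\sqrt{2\log N/\kappa}$, where $\kappa$ is the least energy of a nonzero fixed point at unit threshold. The constant $\kappa$ equals $2^J$ for the Haar wavelet and always grows at least exponentially in $J$. Above the critical value, the algorithm converges with high probability to the ideal projection, for sufficiently sparse signals whose nonzero coefficients clear the threshold by a fixed factor. Slightly below it, a power of $N$ coefficients of pure noise survive forever, and the exponent is determined.

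## 1. INTRODUCTION

A wavelet threshold should be as low as possible, to preserve the signal, while still removing the noise. In one orthogonal basis, complete removal leads to the universal threshold $\sigma\sqrt{2\log N}$ of Donoho and Johnstone [4]. Haltmeier and Munk [8] gave a refined extreme value analysis for redundant systems, including the cycle spinning of Coifman and Donoho [3]. For cycle spinning the leading term is unchanged.

Fletcher, Ramchandran and Goyal [5] proposed *recursive cycle spinning*, in which the shifted thresholding operators are composed instead of averaged. Their Theorem 2 identifies the limit as an ideal projection of the data, provided that the total noise norm is below an unspecified constant. It does not say how the threshold should depend on $\sigma$ and $N$.

This work asks what takes the place of the universal threshold for the recursion. A noise coefficient that survives one shift can be destroyed by the next. To last, the noise must imitate a signal that is left unchanged by every shift. If the cheapest such signal has $\kappa$ times the energy of one coefficient at the threshold, one may hope to divide the threshold by $\sqrt\kappa$.

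It is proved that this factor is exactly right as $N\to\infty$, for a fixed transform and a constant hard threshold. In the new range of thresholds the first iteration makes polynomially many wrong decisions, but with high probability none of them affects the limit. As an application, the Haar recursion recovers sparse, separated spikes down to the height at which a single spike becomes undetectable by any method.

## 2. WAVELET THRESHOLDING TECHNIQUES

### 2.1. Thresholding and Averaging

Fix a real orthogonal FIR filter pair $H_0,H_1$ with at least one vanishing moment, so that
$$|H_0(\omega)|^2+|H_0(\omega+\pi)|^2=2,\qquad |H_1(\omega)|=|H_0(\omega+\pi)|,\qquad H_0(\pi)=0.$$
Fix the number of stages $J\ge1$ and put $M=2^J$. The observation is $y=x+d$ on $\mathbb Z_N$, where $M$ divides $N$ and the $d[n]$ are independent $\mathcal N(0,\sigma^2)$ variables. The definitions below are also used on $\ell^2(\mathbb Z)$.

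For an *index* $\lambda=(j,n)$, with $1\le j\le J$ and $n$ any position, let $\psi_\lambda$ be the unit-norm detail vector of stage $j$ translated to $n$. The *coefficients* of a signal $u$ are $c_\lambda(u)=\langle u,\psi_\lambda\rangle$. For a threshold $T$, let
$$K(u)=\{\lambda:|c_\lambda(u)|\ge T\}.$$

"With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. If $T=\tau\sigma\sqrt{2\log N}$, then w.h.p. $K(d)$ is empty when $\tau>1$ and has $N^{1-\tau^2+o(1)}$ elements when $\tau<1$. These are the noise coefficients retained by standard cycle spinning. The exponent is the same in a single basis.

### 2.2. Recursion

Step $\ell$ of the recursion *examines* the indices $(j,n)$ with $n\equiv\ell\pmod{2^j}$. The corresponding vectors are orthonormal. For a set $A$ of indices, define the orthogonal projection
$$P_\ell^Au=u-\sum_{\lambda\notin A\text{ examined at }\ell}c_\lambda(u)\psi_\lambda .\tag{1}$$
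It is $M$-periodic in $\ell$. The basic algorithm of [5], with a constant threshold, is
$$\hat x_0=y,\qquad \hat x_{\ell+1}=P_\ell^{K(\hat x_\ell)}\hat x_\ell .\tag{2}$$
An examined index is *kept* if it lies in $K(\hat x_\ell)$ and *zeroed* otherwise. A signal is a *fixed point* if each of its coefficients is zero or has magnitude at least $T$.

## 3. THE SMALLEST FIXED POINT

### 3.1. Motivating Example

With one Haar stage, (2) alternates between even and odd pairs of samples, averaging each pair whose difference is less than $\sqrt2T$. This is a deterministically scheduled form of the Deffuant opinion model, which was studied on $\mathbb Z$ with unbounded initial data in [6].

The cheapest signal with a coefficient at the threshold is the dipole $(t,-t)$ with $t=T/\sqrt2$. Its energy is $T^2$. The next shift turns it into $(t,t,-t,-t)/2$, and no coefficient is ever kept again. In contrast, a spike of height $\sqrt2T$ is a fixed point, and its energy is $2T^2$.

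At $T=\tau\sigma\sqrt{2\log N}$, the noise produces about $N^{1-\tau^2}$ dipoles but only about $N^{1-2\tau^2}$ spikes. This suggests that $\tau=1/\sqrt2$ is critical.

### 3.2. The Constant $\kappa$

Define
$$\kappa=\inf\{\|v\|^2:\ 0\neq v\in\ell^2(\mathbb Z)\text{ is a fixed point for }T=1\}.\tag{3}$$

**Proposition 1** *The infimum is attained, and*
$$\kappa\ge\mu^{-2J},\qquad\text{where}\quad \mu=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log|H_0(\omega)|\,d\omega\Big)<1 .$$
*For the Haar wavelet, $\kappa=2^J$.*

*Proof.* A large multiple of an impulse is a fixed point, so $\kappa<\infty$. Let $v\ne0$ be a fixed point. Its stage-$J$ coefficient sequence is square summable, hence finitely supported. The Fourier transform of this sequence has magnitude $|V||\Psi_J|$, where
$$|\Psi_J(\omega)|=|H_1(2^{J-1}\omega)|\prod_{j=0}^{J-2}|H_0(2^j\omega)|.$$
The sequence is therefore nonzero, and its first nonzero entry has magnitude at least 1. By Jensen's formula, $|V||\Psi_J|$ has geometric mean at least 1. The geometric mean of $|\Psi_J|$ is $\mu^J$, so the inequality of the means gives $\|v\|^2\ge\mu^{-2J}$. Also $\mu<1$, because $|H_0(\omega)H_0(\omega+\pi)|\le1$ with strict inequality near $0$.

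Translate the members of a minimizing sequence so that $|c_{(J,0)}|\ge1$. Any weak limit point is a nonzero fixed point and attains the infimum. For Haar, $\mu=2^{-1/2}$, and an impulse of height $2^{J/2}$ is a fixed point. ∎

## 4. CONVERGENCE ANALYSIS

### 4.1. Main Results

Let $\mathcal R$ be the space of signals whose coefficients vanish wherever those of $x$ do. This is the intersection of the spaces $R_i$ of [5].

**Theorem 1** *Fix $\tau>\kappa^{-1/2}$ and $\delta\in(0,1)$. There are constants $L$ and $c>0$, independent of $N$, with the following property. Suppose that $T\ge\tau\sigma\sqrt{2\log N}$, and that $x$ has at most $N^c$ nonzero coefficients, each of magnitude at least $(1+\delta)T$. Then w.h.p., uniformly in $x$ and $T$,*

*(a) $K(\hat x_\ell)=K(x)$ for every $\ell\ge L$, and*

*(b) $\hat x_\ell$ converges to the orthogonal projection of $y$ onto $\mathcal R$.*

All wrong decisions thus end after a bounded number of iterations. The next theorem shows that $\kappa^{-1/2}$ cannot be lowered.

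**Theorem 2** *Let $x=0$ and $T=\tau\sigma\sqrt{2\log N}$, with $0<\tau<\kappa^{-1/2}$ fixed. Put $a=1-\kappa\tau^2$.*

*(a) For some $b>0$, w.h.p. at least $N^{a-o(1)}$ indices lie in $K(\hat x_\ell)$ for all $\ell\le N^b$.*

*(b) There is $\theta_0>0$, depending only on the filters and $J$, such that if $a<\theta_0$, then w.h.p. $\hat x_\ell$ converges to a signal with $N^{a+o(1)}$ nonzero coefficients.*

Define the *critical threshold* $T_N^*$ as the infimum of those $t$ such that, for every $T\ge t$, the recursion on pure noise converges with probability at least $1/2$ to a signal with no nonzero coefficients. Theorems 1 and 2(b) give the following.

**Corollary 1** *As $N\to\infty$, $\;T_N^*\sim\sigma\sqrt{2\log N/\kappa}$.*

### 4.2. Projection Estimates

Scale so that $T=1$, and hence $1/(2\sigma^2)\ge\tau^2\log N$. Constants $C$ depend only on the filters and $J$ unless otherwise stated. For an interval $I$ of fixed length and a fixed $E>0$, the chi-square tail gives
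$$\Pr(\|d1_I\|^2\ge E)\le N^{-E\tau^2+o(1)}.\tag{4}$$

Distances between indices are distances between their positions. Choose an integer $R$ such that each $\psi_\lambda$ is supported within $R/2$ of $\lambda$. Information then travels at most $R$ samples per step. In particular, $c_\lambda(\hat x_\ell)$ depends only on the data within $R(\ell+1)$ of $\lambda$. This property is called *locality*.

Part (b) of the first lemma is Sakai's inequality [9], and a stronger form of part (a) follows from [2]. Short proofs are included.

**Lemma 1** *Let $(\Pi_k)$ be an $M$-periodic sequence of orthogonal projections, and let $z_k=\Pi_kz_{k-1}$.*

*(a) $\|(I-\Pi_i)z_s\|\le Cs^{-1/4}\|z_0\|$ for all $i$ and $s\ge1$.*

*(b) $\|z_s-z_t\|^2\le C(\|z_s\|^2-\|z_t\|^2)$ for $s\le t$. Consequently the orbit $\{z_k\}$ contains an $\epsilon$-net of size at most $1+C\|z_0\|^2/\epsilon^2$.*

*Proof.* Put $q_k=z_{k-1}-z_k$ and $\Delta_k=\|z_k\|^2-\|z_{k+M}\|^2=\sum_{p=1}^M\|q_{k+p}\|^2$. Then $\|z_k-z_{k+p}\|^2\le M\Delta_k$ for $1\le p\le M$. One of these $z_{k+p}$ lies in the range of $\Pi_i$, so $\|(I-\Pi_i)z_k\|^2\le M\Delta_k$.

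(a) The vectors $w_k=z_k-z_{k+M}$ obey the same recursion, so their norms are nonincreasing. Since $\sum_k\|w_k\|^2\le M^2\|z_0\|^2$, it follows that $\|w_s\|\le Ms^{-1/2}\|z_0\|$. Finally, $\Delta_s\le2\|z_0\|\|w_s\|$.

(b) Let $D=\|z_s\|^2-\|z_t\|^2$. If $t-s<M$, use Cauchy–Schwarz. Otherwise choose $p\in[s,t-M]$ minimizing $\Delta_p$, so that $(t-s)\Delta_p\le2MD$. The quantity
$$\|z_{k-1}-z_p\|^2-\|z_k-z_p\|^2=\|q_k\|^2-2\langle q_k,(I-\Pi_k)z_p\rangle$$
has magnitude at most $2\|q_k\|^2+M\Delta_p$. Summing over $s<k\le t$ gives $\|z_s-z_p\|^2+\|z_t-z_p\|^2\le CD$. For the net, group the iterates by their squared norms. ∎

The coefficient at $\lambda$ after $s$ linear steps is the inner product of the input with
$$u^A_{k,s}(\lambda)=P_k^AP_{k+1}^A\cdots P_{k+s-1}^A\psi_\lambda .\tag{5}$$
If $\lambda\notin A$ is examined at step $i$, then $|c_\lambda(z)|\le\|(I-P_i^A)z\|$. Lemma 1(a) and duality therefore give
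$$\|u^A_{k,s}(\lambda)\|\le Cs^{-1/4}\qquad(\lambda\notin A).\tag{6}$$

**Lemma 2** *For every $E<\kappa$ there is $L=L(E)$ such that the recursion on $\ell^2(\mathbb Z)$, started with energy at most $E$, has $K(\hat x_\ell)=\emptyset$ for all $\ell\ge L$.*

*Proof.* First, there is $\eta>0$ such that whenever $\|\hat x_\ell\|^2\le E$ and $K(\hat x_\ell)\neq\emptyset$, the next $M$ steps remove energy at least $\eta$. If not, take a sequence of such states whose losses tend to zero. After translating and passing to a subsequence, their sets $K$ share an index and the states converge weakly to some $v\ne0$ with $\|v\|^2\le E$. Their next $M$ iterates also converge weakly to $v$.

If $0<|c_\lambda(v)|<1$, then far enough along the sequence $\lambda$ is zeroed when examined, at a loss of $c_\lambda(v)^2+o(1)$. This is impossible, so $v$ is a fixed point, contradicting $E<\kappa$.

Hence $K(\hat x_\ell)\ne\emptyset$ for at most $ME/\eta$ values of $\ell$. Choose $s_0$ with $C\sqrt E\,s_0^{-1/4}<1$. If $K(\hat x_\ell)$ is empty at $s_0$ consecutive times, (6) shows inductively that it stays empty. Any integer $L\ge(s_0+1)(ME/\eta+1)$ works. ∎

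The first $L$ iterations are nonlinear, so their output is not Gaussian. The next lemma shows that it is sub-Gaussian with a constant independent of $L$. This independence is needed in Theorem 2(b). For a deterministic set $A$, let
$$e_0=d,\qquad e_{\ell+1}=P_\ell^{A\cup K(e_\ell)}e_\ell .\tag{7}$$

**Lemma 3** *Fix $L\ge1$. For all large $N$, every $A$ and every $u$, the vector $X=e_L$ satisfies*
$$\mathbb E\exp\langle X,u\rangle\le\exp(50\sigma^2\|u\|^2).\tag{8}$$

*Proof.* Write $X=Z+Y$, where $Z=P^A_{L-1}\cdots P^A_0d$ is Gaussian with covariance at most $\sigma^2$ times the identity. Cut $\mathbb Z_N$ into an even number of arcs with lengths between $2RL$ and $4RL$. For an arc $I$, let $I^+$ be its $RL$-neighborhood, and write $\|d1_{I^+}\|=\sigma\chi$.

By locality, $Y1_I$ is an odd function of $d1_{I^+}$. Running both recursions on $d1_{I^+}$ shows that $\|Y1_I\|\le2\sigma\chi$, and that $Y1_I=0$ if $\sigma\chi<1$. Thus $W=\langle Y,u1_I\rangle$ is symmetric, with $|W|\le\beta\chi1_{\{\chi\ge1/\sigma\}}$ for $\beta=2\sigma\|u1_I\|$. Using $\chi^{2p}\le4^pp!\,e^{\chi^2/4}$ and $(2p)!\ge(p!)^2$,
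$$\mathbb Ee^W\le1+(e^{4\beta^2}-1)\,\mathbb E\big[e^{\chi^2/4};\chi\ge1/\sigma\big]\le e^{16\sigma^2\|u1_I\|^2}.$$
The last step holds for large $N$, because $\sigma\to0$ and $\chi^2$ has boundedly many degrees of freedom.

Arcs of the same parity contribute independently. Hölder's inequality with three equal exponents, applied to $Z$, the even arcs and the odd arcs, gives (8). ∎

Two consequences of (8) are used. By (6) and Chernoff's bound, for $\lambda\notin A$ the event $|\langle X,u^A_{L,s}(\lambda)\rangle|\ge1$ has probability at most $2N^{-\tau^2\sqrt s/C}$. Summing over $\lambda$ and $s$, there is $S=S(\tau)$ such that w.h.p.
$$|\langle X,u^A_{L,s}(\lambda)\rangle|<1\qquad\text{for all }\lambda\notin A,\ s\ge S.\tag{9}$$

Next, fix any $\lambda$ and $k$. Separating $s$ by its residue modulo $M$ shows that $\{u^A_{k,s}(\lambda)\}_{s\ge0}$ lies in a union of $M$ images of orbits under contractions. By Lemma 1(b), its covering numbers are at most $C/\epsilon^2$ for $\epsilon\le1$. For such a subset of the unit ball and any $X$ obeying (8), Dudley's inequality [10, Theorem 8.1.6] gives $\sup_u|\langle X,u\rangle|\le C\sigma(1+t)$ with probability at least $1-2e^{-t^2}$. Hence, for fixed $\delta>0$ and large $N$,
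$$\Pr\Big(\sup_s|\langle X,u^A_{k,s}(\lambda)\rangle|\ge\delta\Big)\le2N^{-\delta^2\tau^2/C}.\tag{10}$$

The last lemma is the analogue of (6) for a kept coefficient.

**Lemma 4** *On $\ell^2(\mathbb Z)$, let $A$ be finite and $\lambda\in A$. Let $f$ be the projection of $\psi_\lambda$ onto $F=\{u:c_\nu(u)=0\text{ for all }\nu\notin A\}$. Then $f$ decays exponentially. Moreover, for some $C$ and $\gamma\in(0,1/4]$ depending on $A$,*
$$\|u^A_{k,s}(\lambda)-f\|\le Cs^{-\gamma}\qquad\text{for all }k\text{ and }s\ge1.$$

*Proof.* Outside a finite interval, $f$ satisfies the constant-coefficient recurrence $c_{(1,n)}(f)=0$. Being square summable, it decays exponentially.

Let $\Gamma=\sum_{\nu\notin A}\psi_\nu\psi_\nu^{\mathsf T}=\Gamma_0-BB^{\mathsf T}$. Here $\Gamma_0$ is a finite convolution and $B$ has columns $\psi_\nu$, $\nu\in A$. The kernel of $\Gamma$ is $F$. By Fourier inversion and residues, the entries of the finite matrix $G=B^{\mathsf T}(\Gamma_0+\epsilon)^{-1}B$ are algebraic functions of small $\epsilon>0$. So are those of $B^{\mathsf T}(\Gamma+\epsilon)^{-1}B=G(I-G)^{-1}$.

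Let $\xi$ be the spectral measure of $\Gamma$ at $\psi_\lambda$. The function
$$\epsilon\langle\psi_\lambda,(\Gamma+\epsilon)^{-1}\psi_\lambda\rangle-\|f\|^2=\int_{(0,\infty)}\frac{\epsilon}{t+\epsilon}\,\xi(dt)$$
is algebraic and tends to zero with $\epsilon$. Its Puiseux expansion gives $\xi((0,\epsilon])\le C\epsilon^\alpha$ for some $\alpha>0$.

For a unit vector $z$, put $z'=P^A_{k+s-1}\cdots P^A_kz$. Lemma 1(a) gives $\langle z',\Gamma z'\rangle\le Cs^{-1/2}$. Each $P_i^A$ fixes $f$, so splitting the spectrum at $\epsilon$ yields
$$|\langle z,u^A_{k,s}(\lambda)-f\rangle|=|\langle z',\psi_\lambda-f\rangle|\le C\epsilon^{\alpha/2}+C\epsilon^{-1/2}s^{-1/4}.$$
Take $\epsilon=s^{-1/4}$. ∎

### 4.3. Proof of Theorem 1

Choose $E<\kappa$ with $E\tau^2>1$, and put $L=L(E)$ and $A=K(x)$. It is enough to show that w.h.p. the recursion (7) satisfies

(i) $|c_\lambda(e_\ell)|<\delta$ for all $\lambda\in A$ and $\ell\ge0$;

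(ii) $|c_\lambda(e_\ell)|<1$ for all $\lambda\notin A$ and $\ell\ge L$.

Indeed, (i) gives inductively $\hat x_\ell=x+e_\ell$ and $K(\hat x_\ell)=A\cup K(e_\ell)$, and then (ii) gives (a). Cyclic products of orthogonal projections converge to the projection onto the intersection of their ranges [7], so $\hat x_\ell$ converges to the projection of $\hat x_L$ onto $\mathcal R$. No index of $A$ is ever zeroed, so $y-\hat x_L$ is orthogonal to $\mathcal R$. This gives (b).

Put $\rho=R(L+S+1)$. By (4), for small $c$, w.h.p. every interval of radius $\rho$ has noise energy at most $E$, and those centered within $\rho$ of $A$ have noise energy below $\delta^2$.

For $\ell\le L+S$, the value $c_\lambda(e_\ell)$ is unchanged when both $d$ and $A$ are restricted to the interval of radius $\rho$ about $\lambda$. If this interval meets $A$, then $|c_\lambda(e_\ell)|<\delta$, since norms do not increase. Otherwise Lemma 2 applies. This proves (i) and (ii) up to time $L+S$.

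For later $\ell$, if (ii) holds at all earlier times, then $c_\lambda(e_\ell)=\langle e_L,u^A_{L,\ell-L}(\lambda)\rangle$. Now (9) gives (ii) at time $\ell$. For small $c$, (10) and a union bound over $A$ give (i). ∎

### 4.4. Proof of Theorem 2(a)

Fix a minimizer $v$ in (3). Take $\delta\in(0,1)$ with $a_\delta=1-(1+\delta)^2\kappa\tau^2>0$, and put
$$v_n=(1+\delta)v[\,\cdot-n],\qquad A_n=K(v_n),\qquad r=\lfloor N^{\tau^2/10}\rfloor,\qquad s=\lfloor r/(4R)\rfloor .$$
The sets $A_n$ are the translates of one finite nonempty set.

Take $\lfloor N/(6r)\rfloor$ disjoint arcs of length $6r$, viewed as intervals of $\mathbb Z$. For $n$ in the middle third of such an arc $I$, let $\mathcal S_n$ be the set of signals $g$ supported on $I$ such that, for $0\le\ell\le r$,
$$|\langle g,u^{A_n}_{0,\ell}(\lambda)\rangle|\le\begin{cases}1/2,&\lambda\notin A_n,\\ \delta/4,&\lambda\in A_n.\end{cases}$$
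Only $O(r^2)$ conditions of the first kind are nontrivial, and $d1_I$ violates each with probability at most $2N^{-\tau^2/4}$. Together with (10), this gives $\Pr(d1_I\in\mathcal S_n)\ge1/2$ for large $N$.

Call $n$ a *seed* if $(d-v_n)1_I\in\mathcal S_n$. Since $\mathcal S_n$ is symmetric, the usual Gaussian change of measure gives
$$\Pr(n\text{ is a seed})=e^{-\|v_n1_I\|^2/(2\sigma^2)}\,\mathbb E\Big[\cosh\frac{\langle d1_I,v_n\rangle}{\sigma^2};\,d1_I\in\mathcal S_n\Big]\ge\tfrac12N^{a_\delta-1}.$$

For large $N$, $\|v_n1_{I^c}\|\le\delta/4$. If $n$ is a seed, then $d1_I=v_n+g-v_n1_{I^c}$ with $g\in\mathcal S_n$. By induction, the recursion on $\mathbb Z$ started from $d1_I$ has $K=A_n$ at all times up to $r$, and its coefficients on $A_n$ have magnitude at least $1+\delta/2$.

In particular, an arc has at most one seed, so it has one with probability at least $rN^{a_\delta-1}$. The arcs are independent. By Chebyshev's inequality there are w.h.p. at least $N^{a_\delta}/C$ seeds.

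By locality, the true iterates have the following property at every seed $n$:

(∗) *For $\ell\le2s$, the members of $K(\hat x_\ell)$ within $r$ of $n$ are exactly those of $A_n$, and their coefficients have magnitude at least $1+\delta/2$.*

Since $\delta$ can be arbitrarily small, (a) follows for any $b<\tau^2/10$. ∎

### 4.5. Proof of Theorem 2(b)

Over an unbounded time, a seed can be influenced by all the other surviving coefficients. The proof shows that the algorithm changes its decisions so rarely that a union bound can cover all its possible histories.

Take $\theta_0\le1/2$, so that $\tau^2\ge1/(2\kappa)$ and $\sigma^2\log N\le\kappa$. Fix $a<\theta'<\theta<\theta_0$, and choose $E<\kappa$ with $1-E\tau^2<\theta'$. Put
$$m=\lceil N^\theta\rceil,\qquad L=L(E),\qquad L'=L+S+M,\qquad X=\hat x_L,\qquad \Sigma=\bigcup_{\ell=L}^{L'}K(\hat x_\ell).$$
By locality, Lemma 2, (4) and Markov's inequality, $|\Sigma|\le N^{\theta'}$ w.h.p. The bounds (8) and (9) apply with $A=\emptyset$.

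A *switch* is a pair $(\lambda,\ell)$, with $\lambda=(j,n)$ examined at $\ell\ge L+2^j$, such that the decisions on $\lambda$ at steps $\ell-2^j$ and $\ell$ differ. Order the switches by time, breaking ties arbitrarily. Let $\ell^*$ be the time of the $m$th switch, or $\infty$ if there are fewer.

Let a set $A$ start as the indices kept at their first examination from step $L$ on. These lie in $\Sigma$. At each of the first $m$ switches, toggle the membership of the index concerned. Let $Q_\ell$ be $P^A_\ell$ for the current set. Then $Q_\ell$ is the projection used by the algorithm for $L\le\ell<\ell^*$. With $U_{\ell,\lambda}=Q_L\cdots Q_{\ell-1}\psi_\lambda$,
$$c_\lambda(\hat x_\ell)=\langle X,U_{\ell,\lambda}\rangle\qquad(L\le\ell\le\ell^*).$$

*Step 1: Counting histories.* For a set $\Lambda$ of indices, let $\mathcal U(\Lambda)$ consist of the vectors obtainable from $u=0$, $A=\emptyset$ by at most $9m$ operations of three kinds:

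- add $\pm\psi_\lambda$ to $u$, with $\lambda\in\Lambda$;
- toggle the membership in $A$ of some $\lambda\in\Lambda$;
- replace $u$ by $P_k^AP_{k+1}^A\cdots P^A_{k'}u$, for any $k\le k'$.

These vectors have norm at most $9m$. Given $u$, $A$ and $k'$ modulo $M$, the outcomes of the third operation form an orbit. Round each outcome to an $\epsilon/(9m)$-net of that orbit, using Lemma 1(b). All operations are nonexpansive in $u$, so the rounding errors add. Hence, for $\epsilon\le1$, $\mathcal U(\Lambda)$ contains an $\epsilon$-net whose size has logarithm at most $Cm\log(m(1+|\Lambda|)/\epsilon)$. No bound on the times is needed.

Let $\mathcal U$ denote this class when all indices are allowed. It contains $0$ and every $U_{\ell,\lambda}$. Take $\epsilon=1/N$, apply (8) and a union bound to pairs of net points, and use $\|X\|\le\|d\|\le\sqrt N$, which holds w.h.p. It follows that w.h.p.
$$|\langle X,U-U'\rangle|\le C\sqrt m\,\|U-U'\|+CN^{-1/2}\qquad\text{for all }U,U'\in\mathcal U.\tag{11}$$

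For each set $\Sigma'$ of at most $N^{\theta'}$ indices, let $\Lambda(\Sigma')$ be its $m^4$-neighborhood, and take the above net of $\mathcal U(\Lambda(\Sigma'))$ with $\epsilon=1$. The union $\mathcal V$ of these nets is deterministic. For large $N$,
$$\log|\mathcal V|\le N^{\theta'}\log(JN+1)+Cm\log m\le C\theta m\log N.$$
By (8), w.h.p.
$$|\langle X,U\rangle|\le C\sqrt{\theta m}\,\|U\|\qquad\text{for all }U\in\mathcal V.\tag{12}$$
The remaining steps take place on the intersection of these events.

*Step 2: Large coefficients stay near $\Sigma$.* Let $t=\lceil C_1m^2\rceil$ with $C_1$ a large constant. Suppose that $\lambda\in K(\hat x_\ell)$ with $L'<\ell\le\ell^*$. Then some index within $Rt$ of $\lambda$ was kept at a step in $[L,\ell)$.

To see this, suppose not. If $\ell-L\le t$, locality gives $U_{\ell,\lambda}=u^\emptyset_{L,\ell-L}(\lambda)$, contradicting (9). If $\ell-L>t$, the rightmost $t$ factors of $U_{\ell,\lambda}$ act as though nothing were kept. Then $\|U_{\ell,\lambda}\|\le Ct^{-1/4}$ by (6), and (11) gives $|c_\lambda(\hat x_\ell)|<1$, again a contradiction.

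For an index outside $\Sigma$, the first step from $L$ on at which it is kept exceeds $L'$ and is a switch. Tracing back through such first steps reaches $\Sigma$ in at most $m$ moves. Since $mRt\le m^4$ for large $N$,
$$K(\hat x_\ell)\subset\Lambda(\Sigma)\qquad(L\le\ell\le\ell^*).\tag{13}$$

*Step 3: There are fewer than $m$ switches.* Suppose that $\ell^*<\infty$. For each of the first $m$ switches, the coefficient is zero just after one of the two examinations and has magnitude at least 1 just after the other. With suitable signs, the sum over these switches
$$U=\sum\pm\big(U_{\ell+1,\lambda}-U_{\ell+1-2^j,\lambda}\big)$$
therefore satisfies $\langle X,U\rangle\ge m$.

Building $U$ backward in time takes at most $2m$ toggles to form the final set $A$, then $m$ further toggles, $2m$ additions and at most $3m+1$ runs of projections. By (13), $U\in\mathcal U(\Lambda(\Sigma))$.

To bound $\|U\|$, take any $z_L$ and put $z_{k+1}=Q_kz_k$ and $q_k=z_k-z_{k+1}$. The intervals $(\ell-2^j,\ell]$ belonging to one index are disjoint. Also $\sum_\lambda c_\lambda(q)^2\le M\|q\|^2$ for every $q$. Thus, summing over the same switches,
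$$\sum c_\lambda(z_{\ell+1}-z_{\ell+1-2^j})^2\le M\sum_k\sum_\lambda c_\lambda(q_k)^2\le M^2\|z_L\|^2 .$$
Cauchy–Schwarz gives $\|U\|\le M\sqrt m$.

Choose $U'\in\mathcal V$ within distance 1 of $U$. By (11) and (12),
$$m\le C\sqrt{\theta m}\,(M\sqrt m+1)+C\sqrt m .$$
The constant $C$ does not depend on $L$, $\theta$ or $\tau$. For sufficiently small $\theta_0$, the inequality fails for large $N$.

Hence $\ell^*=\infty$. The projections are eventually periodic, so the iterates converge [7]. The limit has at most $|\Sigma|+m\le2m$ nonzero coefficients. Since $\theta$ can be arbitrarily close to $a$, this is the required upper bound.

*Step 4: Every seed survives.* Let $\gamma$ be an exponent in Lemma 4 valid for all $\lambda\in K(v)$, with $A=K(v)$. By translation it serves for every $A_n$. Require also that $\theta_0\le\gamma/(100\kappa)$. With $r$ and $s$ as in Section 4.4, this ensures $m^4=o(r)$ and $\sqrt m\,s^{-\gamma}\to0$.

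Let $n$ be a seed. Suppose that $\ell$ is the first time at which $K(\hat x_\ell)$ differs from $A_n$ within distance $r/2$ of $n$, say at $\lambda$. By (∗), $\ell>2s$, and the members of $\Sigma$ within $r$ of $n$ are those of $A_n$. By (13), $\lambda$ lies within $m^4+C$ of $n$. Consequently the rightmost $s$ factors of $U_{\ell,\lambda}$ involve only indices within $r/2$ of $n$, and they produce $u^{A_n}_{\ell-s,s}(\lambda)$.

If $\lambda\notin A_n$, then (6) and (11) give $c_\lambda(\hat x_\ell)=o(1)$, a contradiction.

If $\lambda\in A_n$, let $f_N$ be the $N$-periodization of the vector $f$ in Lemma 4. By that lemma, including the exponential decay of $f$, the rightmost $s$ factors take $\psi_\lambda$ to within $Cs^{-\gamma}$ of $f_N$. The remaining factors fix $f_N$, because its coefficients vanish outside $A_n$ and no member of $A_n$ has been zeroed. Hence $\|U_{\ell,\lambda}-f_N\|\le Cs^{-\gamma}$. The same bound holds for $U_{2s,\lambda}$. By (11),
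$$|c_\lambda(\hat x_\ell)-c_\lambda(\hat x_{2s})|\le C\sqrt m\,s^{-\gamma}+CN^{-1/2}=o(1).$$
By (∗), $\lambda\in K(\hat x_\ell)$, again a contradiction.

Each of the at least $N^{a_\delta}/C$ seeds therefore contributes its own nonzero coefficients to the limit. Since $\delta$ can be arbitrarily small, the lower bound follows. ∎

## 5. EXAMPLES

For a minimum-phase lowpass filter, Jensen's formula shows that $\mu$ is the magnitude of the first tap. Proposition 1 gives the following values, where $D_p$ is the Daubechies pair with $p$ vanishing moments.

| Filters | $\mu$ | $\kappa$ |
|---|---|---|
| Haar | 0.7071 | $=2^J$ |
| $D_2$ | 0.4830 | $\ge4.28^J$ |
| $D_3$ | 0.3327 | $\ge9.03^J$ |
| $D_4$ | 0.2304 | $\ge18.8^J$ |

For two stages of $D_3$, the transform in the first experiment of [5], the critical threshold is asymptotically less than one ninth of the universal threshold.

The lower threshold lets weaker features be recovered. Use the Haar transform and fix $\epsilon>0$. Let $x$ consist of $k\ge1$ spikes, more than $M$ samples apart, each of height at least $(1+\epsilon)\sigma\sqrt{2\log N}$. Suppose that $k$ is at most a sufficiently small power of $N$, and set
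$$T=(1+\epsilon/2)\,\sigma\sqrt{2\log N/M}.$$
Theorem 1 applies, and $\mathcal R$ is the $2k$-dimensional space of signals that are constant between consecutive spikes. With high probability, the algorithm identifies exactly the coefficients of the spikes, and its final squared error equals a $\sigma^2\chi^2_{2k}$ variable.

The height is optimal, since a spike of height $(1-\epsilon)\sigma\sqrt{2\log N}$ at an unknown position cannot be reliably detected by any test [1]. By comparison, the largest Haar coefficient of a spike is $1/\sqrt2$ times its height. At any threshold that clears pure noise, standard cycle spinning therefore w.h.p. zeroes every coefficient of a spike of height $(\sqrt2-\epsilon)\sigma\sqrt{2\log N}$.

These results are asymptotic. The proofs need $T/\sigma$ to be large, so for large $\kappa$ they do not supply a threshold for practical signal lengths. Far below the critical value, survival is proved only for polynomially many iterations. The windowed, data-dependent thresholds used in the experiments of [5] are not treated.

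## 6. REFERENCES

[1] E. Arias-Castro, D. L. Donoho, and X. Huo. Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Trans. Inform. Th.*, 51(7):2402–2425, 2005.

[2] C. Badea and D. Seifert. Ritt operators and convergence in the method of alternating projections. *J. Approx. Theory*, 205:133–148, 2016.

[3] R. R. Coifman and D. L. Donoho. Translation-invariant de-noising. In *Wavelets and Statistics*, Lecture Notes in Statistics 103, pages 125–150. Springer, 1995.

[4] D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81:425–455, 1994.

[5] A. K. Fletcher, K. Ramchandran, and V. K. Goyal. Wavelet denoising by recursive cycle spinning. In *Proc. IEEE Int. Conf. Image Proc.*, 2002.

[6] O. Häggström and T. Hirscher. Further results on consensus formation in the Deffuant model. *Electron. J. Probab.*, 19, 2014. arXiv:1311.3223.

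[7] I. Halperin. The product of projection operators. *Acta Sci. Math. (Szeged)*, 23:96–99, 1962.

[8] M. Haltmeier and A. Munk. Extreme value analysis of empirical frame coefficients and implications for denoising by soft-thresholding. *Appl. Comput. Harmon. Anal.*, 36(3):434–460, 2014. arXiv:1205.2240.

[9] M. Sakai. Strong convergence of infinite products of orthogonal projections in Hilbert space. *Appl. Anal.*, 59:109–120, 1995.

[10] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
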